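# Isaacs' Capture Condition Is Not Necessary: Critical Radii for a Velocity-Constrained Double-Integrator Pursuer

Claude

*Autonomous unpublished manuscript*

**Abstract.** An undamped double-integrator pursuer with acceleration at most $\bar a_P$ and speed at most $\bar v_P$ chases a single-integrator evader with speed at most $\bar v_E<\bar v_P$ in $\mathbb R^d$, $d\ge2$, without knowing its future motion. Put $L=\bar v_E^2/\bar a_P$. For unlimited pursuer speed, Isaacs showed that any capture radius above $L/2$ permits capture from every initial state. We prove that this condition is not necessary. If $\bar v_P\ge1.5\,\bar v_E$, including the unlimited case, every radius above $0.4996L$ suffices. The pursuer wins by repeatedly attacking and braking, and we prove that from distant initial states no strategy beats $L/2$ without braking. For every speed ratio above one, the critical capture radius lies between $0.46L$ and $(\pi/2-1)L$, and the critical radius for keeping the evader close permanently is exactly $L$. The exact critical capture radius remains open.

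**Index Terms:** capturability, double integrator, isotropic rocket, pursuit-evasion games, velocity constraints.

## I. Introduction

Pursuit-evasion games model interception, predation, and the worst-case tracking problems of safe motion planning [1]. Often the pursuer ($P$) is faster and the evader ($E$) is more agile. Before asking how quickly $P$ can win, one must know whether it can force capture at all, and with what capture radius.

Isaacs [2] studied this question in two models. In the homicidal chauffeur game, $P$ has constant speed and bounded curvature; see [3] for its solution and [4] for recent capture laws. In the isotropic rocket game, $P$ is a double integrator. For the undamped rocket, Isaacs showed that capture with radius $\ell$ is possible from every state if
$$\ell>L/2,\qquad L=\bar v_E^2/\bar a_P. \tag{1}$$
Pontryagin's direct method [5] gives the same inequality. The number $L/2$ is the miss distance that $E$ gains from one well-timed sidestep.

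For smaller radii, Isaacs constructed barriers intended to protect $E$. Bernhard [6] continued this analysis, partly by numerical integration. He found that the barriers need not close up when $\ell$ is slightly below $L/2$, and left the solution incomplete. A gap in a barrier does not show that $P$ can force the state through it. To our knowledge, no proof has decided whether (1) is necessary. Lewin and Olsder [7] studied the related game in which the rocket must keep $E$ within a given distance.

Real vehicles also have a top speed. Baez et al. [8] plan paths under Euclidean bounds on both speed and acceleration. Zhao et al. [9] introduced the corresponding game with point capture and concluded that a faster pursuer always wins. Their capture argument lets $P$ choose its acceleration after $E$'s heading has been fixed. Against an evader that reacts, a positive radius is needed, as the evasion theory of Pontryagin and Mishchenko [10] leads one to expect. The size of that radius is the question we address.

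Our contributions, for $d\ge2$ and $\bar v_P>\bar v_E$, are the following.

1. We prove that (1) is not necessary. If $\bar v_P\ge1.5\,\bar v_E$, every radius above $0.4996L$ permits capture from every state. This includes Isaacs' undamped rocket.
2. We identify the mechanism. To guarantee a radius below $L/2$ from a distant state, $P$ must be prepared to reach speed $\bar v_E$ and then brake to $0.7\,\bar v_E$.
3. We show that from distant states $E$ can avoid capture with radius $0.46L$ forever, however fast $P$ is, while every radius above $(\pi/2-1)L$ suffices for any speed advantage.
4. We show that the critical radius for keeping $E$ close permanently is exactly $L$, for any speed advantage.

Several ingredients are classical. The final attack extends the strategy behind (1), and $\pi/2-1$ is the equal-speed value of Isaacs' formula for the chauffeur. The evader uses Isaacs' idea of sliding along the capture circle and Pontryagin's idea of cancelling the opponent's control. Numerical barriers as in [6] may give a better figure than $0.46$, and we claim no priority over [7] for the unlimited-speed case of item 4. The main new idea is a feint that makes measurable progress even when the attack fails.

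Section II formulates the game. Section III constructs the strategies and states the theorems. Section IV applies them to the examples of [9], and Section V concludes.

## II. Problem Formulation

Let $x\in\mathbb R^d$, $d\ge2$, be the position of $E$ relative to $P$, and let $v$ be the velocity of $P$. The dynamics are
$$\dot x=\omega-v,\qquad \dot v=u,\qquad |\omega|\le\bar v_E,\quad |u|\le\bar a_P,\quad |v|\le\bar v_P, \tag{2}$$
with measurable controls $u$ and $\omega$. We write
$$\nu=\bar v_P/\bar v_E\in(1,\infty],\qquad r=|x|,\qquad s=|v|,\qquad v_r=v\cdot x/r.$$
The case $\nu=\infty$ is the undamped isotropic rocket.

A *strategy* is a causal map from the opponent's controls to admissible controls: the response up to time $t$ depends only on the opponent's control up to time $t$. From a given initial state, a strategy of $P$ *guarantees capture* with radius $\ell$ if every $\omega$ leads to $r\le\ell$ at some finite time. It *guarantees retention* if every $\omega$ leads to $r\le\ell$ at all sufficiently large times.

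The *critical capture radius* $\ell_c$ is the infimum of the radii with which $P$ can guarantee capture from every initial state. The *critical retention radius* $\ell_r$ is defined in the same way.

By choosing units of length and time, we can make $\bar a_P=1$ and give $\bar v_E$ any positive value. This changes neither $\nu$ nor $\ell/L$. When both bounds equal one, Isaacs' Hamiltonian for a function $F$ is
$$H[F]=|F_x|-F_x\cdot v-|F_v|, \tag{3}$$
where subscripts denote gradients.

## III. Strategies and Critical Radii

We construct strategies for $P$ in Subsection III-A and for $E$ in Subsection III-B. Subsection III-C gives the pursuit algorithm, and Subsection III-D states the theorems.

### A. Strategies for the pursuer

In this subsection, $\bar a_P=1$ and $\bar v_E=w<1$. We design against an evader of speed one, and the surplus $1-w$ yields strict progress. Each lemma records the speed that $P$ needs. The scalar $\tau$ is a variable that $P$ keeps in memory.

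**Lemma 1 (Descent feedback).** *Let $F(x,v,\tau)$ be $C^2$ near a compact set $K$. Suppose $F_x\ne0$ and $H[F]\le0$ at every point of $K$ where $F_\tau=0$. For small $\eta>0$, the feedback*
$$u=-\frac{F_v}{\max\{|F_v|,\eta\}},\qquad \dot\tau=-\frac{F_\tau}{\eta} \tag{4}$$
*gives $\dot F\le-\eta$ near $K$ against every $\omega$. Hence the state stays in $K$ only for a bounded time. If $F$ is independent of $\tau$ and $|F_x|=1$, then $\dot F\le-(1-w)+\eta$ on $K$ for every $\eta>0$.*

*Proof.* The feedback is locally Lipschitz, $|u|\le1$, and $F_v\cdot u\le-|F_v|+\eta$. Therefore
$$\dot F\le Q+\eta-F_\tau^2/\eta,\qquad Q=H[F]-(1-w)|F_x|.$$
This proves the last claim. By compactness, there are $\epsilon>0$ and a neighborhood of $K$ on which $Q$ is bounded and $Q\le-\epsilon$ wherever $|F_\tau|\le\epsilon$. The first claim follows for small $\eta$. ∎

We measure progress by
$$\Phi(x,v)=|x-v|+\tfrac12s^2. \tag{5}$$

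**Lemma 2 (Approach and retention).** *Let $s(0)\le1$, $\beta>0$ and $0<\eta<1-w$. Using speeds at most one, $P$ can reach $|x-v|\le\beta$ within time $\Phi(x(0),v(0))/(1-w-\eta)$, without increasing $\Phi$. It can then keep $r\le1+2\beta$ forever.*

*Proof.* With $n=(x-v)/|x-v|$, we have $\Phi_x=n$ and $\Phi_v=v-n$. Thus
$$H[\Phi]=n\cdot(n-v)-|n-v|\le0.$$
The control (4) is a positive multiple of $n-v$, so $v\cdot u\le0$ whenever $s\ge1$. The bound $s\le1$ is preserved, and Lemma 1 gives the first claim.

Afterwards, $P$ coasts until $|x-v|=2\beta$, applies (4) until $|x-v|=\beta$, and repeats. Each coast lasts at least $\beta/2$. Throughout, $\Phi\le\frac12+2\beta$, so
$$r\le\Phi+s-\tfrac12s^2\le1+2\beta.\qquad ∎$$

The next lemma implements Isaacs' attack with bounded speed.

**Lemma 3 (Strike).** *Let $\ell<1/2$ and $\beta>0$. Suppose that initially $s^2\le1.07$ and, for some $\tau_0\in[0,1]$,*
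$$|x-\tau_0v|+\beta\le\ell-\tau_0+\tfrac12\tau_0^2. \tag{6}$$
*Then $P$ can force $r\le\ell$ in bounded time, using speeds below $1.45$.*

*Proof.* Choose a smooth nondecreasing function $\Pi$ that vanishes on $(-\infty,0.54]$ and has $\Pi(0.55)=1$. Set
$$F=\sqrt{|x-\tau v|^2+\beta^2}+\tau-\frac{\tau^2}{2}+\Pi\Big(\frac{s^2-(1-\tau)^2}{2}\Big).$$
The set $K=\{0\le\tau\le1,\ F\le\ell\}$ is compact and contains the initial state with $\tau=\tau_0$. On $K$ we have $\tau<1$ and $s^2<2.1<1.45^2$.

Write $n=F_x$, $\alpha=|n|\le1$, $p=n\cdot v$ and $\lambda=\Pi'\ge0$. Then $F_v=-\tau n+\lambda v$. The equation $F_\tau=0$ reads $p=(1+\lambda)(1-\tau)$, so $p>0$ and $n\ne0$.

If $\alpha\le p$, then $H[F]\le0$ immediately. Otherwise consider
$$\psi(\alpha)=|F_v|^2-(\alpha-p)^2=\tau^2\alpha^2-2\tau\lambda p+\lambda^2s^2-(\alpha-p)^2.$$
This expression is concave in $\alpha$, and
$$\psi(p)=(\tau p-\lambda)^2+\lambda^2(s^2-1),\qquad \psi(1)=\lambda^2(s^2-1+\tau^2).$$
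Both values are nonnegative, because $\lambda>0$ implies $s>1$. Hence $H[F]\le0$ in this case too.

By Lemma 1, the state leaves $K$ with $F$ decreasing. It can do so only at $\tau=0$, where $r\le F\le\ell$. ∎

**Lemma 4 (Strike with any speed advantage).** *Let $\ell>\pi/2-1$ and $s_*>1$. There is $\beta>0$ such that, from $|x-v|\le\beta$ and $s\le1$, $P$ can force $r\le\ell$ in bounded time, using speeds below $s_*$.*

*Proof.* Since $\int_0^1\frac{1-\tau^2}{1+\tau^2}\,d\tau=\pi/2-1$, there is a smooth function $\varphi$ with
$$\varphi(\tau)>\max\Big\{0,\frac{1-\tau^2}{1+\tau^2}\Big\}\ \text{ on }[0,2],\qquad C:=\int_0^2\varphi\le\min\{\ell,1\}.$$
Put $\beta=\frac12\int_1^2\varphi$. Choose a smooth nondecreasing $\Pi$ that vanishes on $(-\infty,1/2]$ and has $\Pi(s_*^2/2)=1$. Set
$$F=\sqrt{|x-\tau v|^2+\beta^2}+\int_0^\tau\varphi+\Pi(s^2/2).$$
The compact set $K=\{0\le\tau\le2,\ F\le C\}$ contains the initial state with $\tau=1$. On it, $\tau<2$ and $s<s_*$.

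Use the notation of Lemma 3. Where $F_\tau=0$, we have $p=\varphi(\tau)>0$. Since $\lambda^2s^2\ge\lambda^2$, for $\alpha>p$ we get
$$|F_v|^2\ge\tau^2(\alpha^2-p^2)\ge(\alpha-p)^2.$$
The last inequality is equivalent to $p(1+\tau^2)\ge\alpha(1-\tau^2)$, which holds by the choice of $\varphi$. So $H[F]\le0$, and Lemma 1 brings the state to $\tau=0$, where $r\le C\le\ell$. ∎

Lemma 2 brings $E$ near $x=v$. Lemma 3 needs $E$ slightly closer, near $x=\tau_0v$ with $\tau_0<1$. The feint aims at such a closer point. The evader can avoid that point, but it must also stay outside the capture ball. The next lemma shows that doing both forces $\Phi$ down.

**Lemma 5 (Feint).** *Let $\ell=0.4996$ and $\beta=10^{-7}$. Suppose that initially $|x-v|\le\beta$ and $s=c\in[0.499,1]$. In a time bounded independently of $c$, and with $s^2\le1.07$, $P$ can force one of these outcomes:*

1. *$r\le\ell$;*
2. *the hypotheses of Lemma 3 hold;*
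3. *$s\le0.6$ and $\Phi\le c^2/2-10^{-3}$.*

*Proof.* **The function.** Put
$$k=\frac{1+2c}{5},\qquad \delta=0.03c,\qquad g_0(s)=\delta+\frac{(c-k)^2-(s-k)^2}{2}.$$
Choose a smooth function $g$ that equals $g_0$ for $s\le c-\beta$, is constant for $s\ge c$, and satisfies $g_0'\le g'\le0$ in between. Then $g\ge\delta$ for $s\ge k$, and $g\le\delta+\beta$ for $s\ge c-\beta$. Define
$$\mu=1-\frac{g(s)}{s},\qquad y=x-\mu v,\qquad F=|y|+\tfrac12s^2+g(s), \tag{7}$$
$$K=\{s\ge k,\ \ |y|\ge\beta,\ \ F\le\tfrac12c^2+2\delta+3\beta\}.$$
The set $K$ is compact and contains the initial state. On it,
$$s^2\le c^2+2\delta+6\beta\le1.07. \tag{8}$$

In terms of $q=2c-1\in[-0.002,1]$, the quantities needed below are exactly
$$\begin{aligned}
k&=0.4+0.2q,\\
g_1:=g(k)&=0.02+0.045q+0.045q^2,\\
m:=k-g_1&=0.38+0.155q-0.045q^2,\\
D:=(c^2-k^2)/2&=0.045+0.17q+0.105q^2,\\
\rho:=D+2\delta-g_1&=0.055+0.155q+0.06q^2.
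\end{aligned} \tag{9}$$

**The Hamiltonian inequality.** Write $\hat v=v/s$, $n=y/|y|$, $\chi=n\cdot\hat v$ and $\gamma=-g'(s)\ge0$. Then
$$F_x=n,\qquad F_v=\big(s-\gamma-(1+\gamma)\chi\big)\hat v-\mu(n-\chi\hat v).$$
Thus $H[F]=1-s\chi-|F_v|$. Expanding gives
$$|F_v|^2-(1-s\chi)^2=B(1-\chi^2)+\gamma(1-s+\gamma)(1+\chi)^2, \tag{10}$$
where $B=\mu^2-(1-s+\gamma)(1+s)$. The last term of (10) is nonnegative, since $\gamma>0$ only when $s<c\le1$. It remains to show $B\ge0$.

For $s\ge c-\beta$, we have $\mu>0.96$. On $[c-\beta,c]$, the product subtracted in $B$ is at most $(1-k)(1+c)=0.9-0.1q^2$. For $s\ge c$, it equals $1-s^2<0.9$. In both ranges $B>0$.

For $s=k+\xi\le c-\beta$, we have $0\le\xi\le0.4$, $\gamma=\xi$ and $s\mu=m+\xi+\xi^2/2$. Hence
$$s^2B=A_0+A_1\xi+A_2\xi^2+k\xi^3+\xi^4/4,$$
where
$$\begin{aligned}
A_0&=m^2-k^2+k^4\\
&=0.01+0.009q-0.011775q^2-0.00115q^3+0.003625q^4\ge0.006,\\
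A_1&=2m-(1-k)(2k+3k^2)\\
&=-0.008+0.038q+0.014q^2+0.024q^3\ge-0.009,\\
A_2&=1+m-(1-k)(1+3k)\ge m-\tfrac13>0.
\end{aligned}$$
So $s^2B\ge0.006-0.0036>0$.

We conclude that $H[F]\le0$ on $K$. Apply Lemma 1 with $\eta=(1-w)/2$. Within a time bounded independently of $c$, the state reaches $|y|=\beta$ or $s=k$.

**Exit at $|y|=\beta$.** Take $\tau_0=\mu\in(0,1)$. By (8) and $c\ge0.499$,
$$\tfrac12(1-\tau_0)^2\ge\frac{\delta^2}{2(c^2+2\delta+6\beta)}>0.000401.$$
The right side of (6) equals $\frac12(1-\tau_0)^2-0.0004$, which exceeds $2\beta$. This is outcome 2.

**Exit at $s=k$.** Assume that outcome 1 fails, so $r^2>0.249$. The bound on $F$ gives $|y|\le\rho+3\beta$, and therefore $k|y|^2\le k\rho^2+\beta$. Since $\mu=m/k$, we have the identity
$$k|y|^2=g_1r^2+m|x-v|^2-g_1mk.$$
It follows that
$$m\big(D^2-|x-v|^2\big)\ge\Delta-\beta,\qquad \Delta=mD^2+g_1(0.249-mk)-k\rho^2.$$
Substituting (9) gives
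$$\begin{aligned}
10^3\Delta={}&1.4995+0.307875q-0.911625q^2-1.35825q^3\\
&+2.65725q^4-0.212625q^5-0.496125q^6.
\end{aligned}$$
For $-0.002\le q\le0$, this exceeds $1.49$. For $0\le q\le1$, it is at least
$$1.49-0.61q^2+q^2(1.94q^2-1.36q)\ge1.49-0.85q^2\ge0.64.$$
As $m\le0.6$, we obtain $D^2-|x-v|^2\ge10^{-3}$. As $D\le0.32$, this gives $|x-v|\le D-10^{-3}$. Adding $k^2/2$ yields outcome 3. ∎

### B. Strategies for the evader

In this subsection, $d=2$ and $\bar a_P=\bar v_E=1$. We impose no speed limit on $P$.

Let $e_r=x/r$, let $e_\theta$ be a perpendicular unit vector, and put $v_\theta=v\cdot e_\theta$. Define
$$h(t)=t-\tfrac12t^2,\qquad \mathcal A_\sigma=\{r\ge\sigma\max\{1,v_r\}\}.$$

For one unit of time, $E$ can prescribe the relative path. Start the clock at a state $(x_0,v_0)$ and choose $\zeta$ with $|\zeta(t)|\le1-t$. Since $|v(t)-v_0|\le t$, the control $\omega=v(t)-v_0+\zeta(t)$ is admissible. Whatever $P$ does, it gives
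$$x(t)=x_0-tv_0+\int_0^t\zeta,\qquad 0\le t\le1. \tag{11}$$

**Lemma 6 (Dodge).** *Let $\sigma\in\{0.72,1\}$ and $\ell=h(\sigma)$. From any state in $\mathcal A_\sigma$, $E$ has a maneuver that keeps $r\ge\ell$. It either lasts forever or ends, after time at least $\sigma/2$, in one of these situations:*

*(a) the state lies in $\mathcal A_\sigma$;*

*(b) $r=\ell$ and, for a suitable orientation of $e_\theta$, the point $(v_r,v_\theta)$ is within distance $T$ of $(1-T,z)$, where $\sigma/2\le T\le\sigma$ and $z\ge\sqrt{2T-T^2}$.*

*Proof.* First, $E$ uses $\omega=e_r$ until $v_r\ge1$ and $r\le\sigma v_r$. Before that time, $r$ decreases only when $v_r>1$, and then $r>\sigma v_r>\sigma$. The state therefore stays in $\mathcal A_\sigma$. If this phase ends, restart the clock and orient the frame so that
$$x_0=\sigma ae_r,\qquad v_0=ae_r+be_\theta,\qquad a\ge1,\quad b\ge0.$$
Keep this frame fixed during the following maneuver.

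**Case $b<1/2$.** We first find $T\in[\sigma/2,\sigma]$, a unit vector $n$ and $\rho\ge0$ with
$$x_0-Tv_0=\rho n,\qquad n\cdot v_0=1-T. \tag{12}$$
If $b=0$, take $T=\sigma$, $\rho=0$, and the solution $n$ with $n\cdot e_\theta<0$. If $b>0$, let $n(t)$ be the direction of $x_0-tv_0$. Then
$$n(\sigma/2)\cdot v_0=\frac{a^2-b^2}{\sqrt{a^2+b^2}}>0.67>1-\frac\sigma2,\qquad n(\sigma)\cdot v_0=-b<1-\sigma.$$
The intermediate value theorem gives (12).

Write $v_0=(1-T)n+zn^\perp$ with $z\ge0$. Then
$$z^2=a^2+b^2-(1-T)^2\ge2T-T^2\ge\ell.$$
We claim that $0\le\ell-\rho\le h(T)$. The upper bound follows from $\rho\ge a(\sigma-T)\ge h(\sigma)-h(T)$.

For the lower bound, put $j=1-\sigma/2>b$. Then
$$z^2\ge a^2(1+b^2-j^2)\ge a^2b^2/j^2.$$
Taking the cross product of (12) with $v_0$ gives $\rho z=\sigma ab$. Hence $\rho\le\sigma j=\ell$, which proves the claim.

Choose $t_0\in[0,T]$ with $h(T)-h(t_0)=\ell-\rho$. In (11), use $\zeta=0$ before $t_0$ and $\zeta=(1-t)n$ afterwards. Then $x(T)=\ell n$. At time $T-\tau$, the $n^\perp$ component of $x$ is $z\tau$, and its $n$ component is at least $\ell-\tau^2/2\ge0$. Thus
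$$r^2\ge\ell^2+(z^2-\ell)\tau^2\ge\ell^2.$$
Since $|v(T)-v_0|\le T$, situation (b) holds in the frame $(n,n^\perp)$.

**Case $b\ge1/2$.** Use the same $n$ and $\zeta$ as for $b=0$, for time $\sigma$. The path for $b=0$ has a nonpositive $e_\theta$ component, and the present path differs from it by $-tbe_\theta$. So again $r\ge\ell$.

The endpoint is $X=\ell n-\sigma be_\theta$. Here $n\cdot e_r=(1-\sigma)/a$ and $n\cdot e_\theta\le-\sqrt{2\ell}$. For both values of $\sigma$,
$$|X|\ge\ell\sqrt{2\ell}+\sigma/2\ge\sigma,\qquad X\cdot v_0\le\ell(1-\sigma).$$
The final radial velocity is therefore at most $(1-\sigma)+\sigma=1$. This is situation (a). ∎

In situation (b), $E$ slides along the circle $r=\ell$. The control
$$\omega=v_re_r+(v_\theta-\ell\Omega)e_\theta \tag{13}$$
keeps $r=\ell$ and gives
$$\dot v_r=u\cdot e_r-\Omega v_\theta,\qquad \dot v_\theta=u\cdot e_\theta+\Omega v_r. \tag{14}$$
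We will take $\Omega$ to be a locally Lipschitz function of $(v_r,v_\theta)$, so the motion is well defined, and then check that $|\omega|\le1$.

For a constant $0<b_1\le z$, let
$$N=\sqrt{v_r^2+\max\{b_1-v_\theta,0\}^2}.$$
This is the distance from $(v_r,v_\theta)$ to a vertical ray containing $(0,z)$. Hence $N\le1$ in situation (b). If $v_r\ge0$ and $\Omega\ge b_1/\ell$, then (14) gives, almost everywhere,
$$N\dot N\le N-(b_1^2/\ell)\,v_r. \tag{15}$$

**Lemma 7 (Perpetual evasion).** *From any state in $\mathcal A_{0.72}$, $E$ can keep $r\ge0.4608$ forever.*

*Proof.* Apply Lemma 6 with $\sigma=0.72$ and $\ell=0.4608$. Each application takes time at least $0.36$. It therefore suffices to show that from situation (b), $E$ can keep $r\ge\ell$ either forever or until a return to $\mathcal A_{0.72}$.

In situation (b), $z>3/4$, so we take $b_1=3/4$. Also $v_\theta\ge\sqrt{2T-T^2}-T\ge0.24$, by concavity on $[0.36,0.72]$.

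While $v_r>0.4$, use (13) with
$$\Omega=\max\{v_\theta/\ell,\ b_1/\ell,\ 1/v_r\}.$$
By (14), $\dot v_\theta\ge0$, so $v_\theta\ge0.24$ persists. If $N\ge1$, then $v_r^2\ge N^2-0.51^2$, so $v_r\ge0.86N$. Since $0.86\,b_1^2/\ell>1$, (15) gives $\dot N<0$. Thus $N\le1$ persists.

If one of the first two terms defines $\Omega$, then $|\omega|=N\le1$. Otherwise $0.4\le v_r\le\ell/b_1=0.6144$, and
$$|\omega|^2\le v_r^2+(\ell/v_r-0.24)^2.$$
The right side is convex on this interval, with endpoint values below $0.992$ and $0.638$. So the control is admissible.

Suppose the state has, or reaches, $v_r=a\le0.4$, with $v_\theta=b\ge0.24$. Freeze the frame and use (11) with $\zeta=(1-t)(0.6,-0.8)$. Then
$$x(t)=\big(\ell-at+0.6h(t),\ -bt-0.8h(t)\big).$$
For $0\le t\le1$, the first coordinate is at least $\ell-0.1t^2$, and the second is at most $-0.64t$. Hence $r\ge\ell$ throughout, and $r(1)^2\ge0.3608^2+0.64^2>0.72^2$. Finally,
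$$x(1)\cdot v_0=a(0.7608-a)-b(b+0.4)\le0.3804^2-0.1536<0.$$
So $v_r(1)\le1$, and the state is back in $\mathcal A_{0.72}$. ∎

**Lemma 8 (Evasion from a pursuer that does not brake).** *From any state in $\mathcal A_1$, $E$ can keep $r\ge1/2$ up to the first time at which $P$'s speed, having been at least $1$, has fallen to $0.7$. If there is no such time, it can do so forever.*

*Proof.* Apply Lemma 6 with $\sigma=1$ and $\ell=1/2$. Situation (b) occurs only after $P$ has had speed at least one, so from then on we may assume $s\ge0.7$. Take $b_1=\sqrt3/2\le z$.

While $v_r>0$, use (13) with $\Omega=2\max\{v_\theta,b_1\}$, for which $|\omega|=N$. Suppose $N=1$. If $v_\theta\ge b_1$, then $v_r=1$. Otherwise $s^2=\frac14+\sqrt3\,v_\theta$, which gives $v_\theta>0.138$ and $v_r>0.68$. Since $b_1^2/\ell=3/2$, the right side of (15) is negative in both cases. Thus $N\le1$ persists.

Once $v_r=a\le0$, with $v_\theta=b$, use (11) with $\zeta=(1-t)e_r$ in the frozen frame. The first coordinate of $x$ is nondecreasing, and $x(1)=(1-a,-b)$. Hence $r(1)\ge1$ and $x(1)\cdot v_0\le0$. The state is back in $\mathcal A_1$, and $E$ repeats the procedure. ∎

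### C. Algorithm

For $\nu\ge3/2$, the pursuer combines its maneuvers as follows, in the units of Subsection III-A with $0.97\le w<1$ and $\beta=10^{-7}$. It stops as soon as $r\le0.4996$. It needs the current state and its own memory, but never observes $\omega$.

**Algorithm 1: Capture by repeated feints.**

1. Brake until $s\le1$.
2. Approach by Lemma 2 until $|x-v|\le\beta$.
3. Record $c=s$ and perform the feint of Lemma 5.
4. If the feint ends in outcome 2, strike by Lemma 3. If it ends in outcome 3, return to Step 2.

### D. Critical radii

We return to the original units. In all statements, $d\ge2$ and $1<\nu\le\infty$.

**Theorem 1 (Critical capture radius).**

*(i) If $\nu\ge3/2$, then $\ell_c\le0.4996L$. In particular, condition (1) is not necessary for capture from every initial state.*

*(ii) For every $\nu>1$, we have $0.46L\le\ell_c\le(\pi/2-1)L$.*

*(iii) Suppose that initially $r\ge0.72\,w'\max\{w',v_r\}/\bar a_P$ for some $0<w'\le\bar v_E$. Then no strategy guarantees capture with radius $0.46\,w'^2/\bar a_P$. In particular, point capture cannot be guaranteed from any state with $x\ne0$.*

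**Theorem 2 (Braking is necessary).** *Let $\ell<L/2$, and suppose that initially $r\ge\bar v_E\max\{\bar v_E,v_r\}/\bar a_P$. For every strategy that guarantees capture with radius $\ell$, there is an evader control against which, before capture, $P$ has speed at least $\bar v_E$ and later slows to $0.7\,\bar v_E$.*

**Theorem 3 (Critical retention radius).** *For every $\nu>1$, we have $\ell_r=L$.*

**Corollary 1 (Capture time).** *Let $\nu<\infty$. Fix $\ell>(\pi/2-1)L$, or $\ell>0.4996L$ if $\nu\ge3/2$. The least capture time that $P$ can guarantee from distance $R$ is*
$$\frac{R}{\bar v_P-\bar v_E}+O(1)\qquad(R\to\infty),$$
*uniformly in its initial velocity.*

These statements are proved in the Appendix.

## IV. Examples

Both scenarios of [9] have $\bar a_P=1$, $\bar v_E=0.5$ and $v(0)=(0,1)$, so $L=0.25$. In Scenario I, $x(0)=(1,1)$ and $\nu=20$. In Scenario II, $x(0)=(5,5)$ and $\nu=4$. Both initial states satisfy the hypotheses of Theorem 1(iii), with $w'=0.5$, and of Theorem 2. The table follows from the theorems and involves no simulation.

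| Radius | Conclusion in both scenarios |
|---|---|
| $\ell\le0.115$ | Capture cannot be guaranteed |
| $0.115<\ell\le0.1249$ | Not decided by Theorem 1 |
| $0.1249<\ell<0.125$ | Capture can be guaranteed, but only by a strategy that can brake |
| $\ell\ge0.125$ | Capture can be guaranteed |
| $\ell>0.25$ | Retention can also be guaranteed |

Thus the point-capture times $2.437$ and $5.407$ reported in [9] cannot be guaranteed against a reacting evader.

## V. Conclusion

Isaacs' radius $L/2$ is not the threshold of capturability. A pursuer at least $1.5$ times as fast as the evader beats it by braking and attacking again, and its critical radius lies in $[0.46L,\,0.4996L]$. The margin below $L/2$ is small, and we have not optimized it. For any speed advantage, the critical capture radius lies in $[0.46L,\,0.571L]$ and the critical retention radius equals $L$. The exact value of $\ell_c$ remains open, as does the smallest speed ratio at which $L/2$ can be beaten.

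## Appendix: Proofs of the Theorems

**Using the evader's strategies.** We first explain how a strategy of $E$ defeats an arbitrary causal strategy of $P$.

Let $E$ stand still for time $\varepsilon$ and then play its prescribed control with delay $\varepsilon$. The prescribed control is computed from $P$'s control and the undelayed trajectory. Together with any strategy of $P$, this defines a play successively on intervals of length $\varepsilon$. The actual position of $E$ differs from the undelayed one by at most $\bar v_E\varepsilon$ at all times. Every distance bound for $E$ therefore holds in some play against the given strategy, up to an arbitrarily small error.

If $d>2$, $E$ plays against the projection of $P$ onto a plane containing both initial positions. Projection preserves the initial values of $r$ and $v_r$, and it increases neither acceleration nor distance. This proves the distance bound of Lemma 7 in every dimension.

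For Theorem 2 we need Lemma 8 with $P$'s true speed, so we extend its proof directly. Use the flight phase of Lemma 6 unchanged. Carry out each maneuver (11) with $\zeta$ in a plane containing $x_0$ and $v_0$; formula (11) and the bound $|v(t)-v_0|\le t$ hold in $\mathbb R^d$.

For the slide, put $v_\perp=v-v_re_r$ and $v_\theta=|v_\perp|$, and let $e_\theta=v_\perp/v_\theta$. The map $v\mapsto(v_r,|v_\perp|)$ is 1-Lipschitz, so situation (b) still holds. Equations (13) and (14) hold whenever $v_\theta>0$. Moreover, $N\le1$ and $s\ge0.7$ imply $v_\theta>0.138$: either $v_\theta\ge b_1$, or $s^2\le\frac14+\sqrt3\,v_\theta$. The frame is therefore defined throughout the slide, and the proof of Lemma 8 applies.

**Proof of Theorem 1.** For (i), fix $\ell>0.4996L$. Choose units with $\bar a_P=1$ and $\bar v_E=w\in[0.97,1)$, so that $L=w^2$. For $w$ close enough to one, $\ell\ge0.4996$. The speed limit is $\nu w>1.45$, so Algorithm 1 is admissible.

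At the start of each feint, either capture has occurred or $c\ge0.4996-\beta>0.499$. Thus Lemma 5 applies. Outcomes 1 and 2 lead to capture.

After outcome 3, Step 2 does not increase $\Phi$. The next recorded speed $c'$ therefore satisfies
$$\tfrac12c'^2\le\Phi\le\tfrac12c^2-10^{-3}.$$
Outcome 3 can occur at most 500 times. Capture follows, in a time bounded uniformly over bounded sets of initial states.

For the upper bound in (ii), fix $\ell>(\pi/2-1)L$. Choose $w<1$ so close to one that $\ell>\pi/2-1$ and $\nu w>1$. The pursuer brakes to speed at most one and applies Lemmas 2 and 4. The time is again uniformly bounded on bounded sets.

For (iii), let $E$ restrict its speed to $w'$, and choose units in which $w'=\bar a_P=1$. The initial state lies in $\mathcal A_{0.72}$. Apply Lemma 7 with a delay below $0.0008$. Every state with $x\ne0$ satisfies the hypothesis for small enough $w'$. Taking $w'=\bar v_E$ gives the lower bound in (ii). ∎

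**Proof of Theorem 2.** In units with $\bar a_P=\bar v_E=1$, the initial state lies in $\mathcal A_1$. Apply Lemma 8 with a delay below $1/2-\ell$. In the resulting play, capture cannot occur until after the stated loss of speed. Since capture does occur, so does that loss of speed. ∎

**Proof of Theorem 3.** Let $\ell>L$. Choose units with $w<1$ so close to one that $\ell>1$ and $\nu w>1$. Braking and then applying Lemma 2 with $2\beta\le\ell-1$ guarantees retention. Hence $\ell_r\le L$.

For the converse, take $\bar a_P=\bar v_E=1$ and fix $0<\eta<1$. Let $E$ run in the positive direction of the first coordinate axis until $v_1\ge1-\eta$. It then runs in the negative direction until $v_1\le-(1-\eta)$, and continues to alternate.

If some run never ends, then $|x_1|\to\infty$. Otherwise, each run after the first lasts at least $2-2\eta$. During that initial part of the run, $x_1$ changes in absolute value by at least
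$$\int_0^{2-2\eta}(2-\eta-t)\,dt=2-2\eta.$$
In either case, $\limsup_{t\to\infty}r\ge1-\eta$. Since $\eta$ and the delay can be arbitrarily small, $\ell_r\ge L$. ∎

**Proof of Corollary 1.** By running straight away from $P$'s initial position, $E$ survives for time at least $(R-\ell)/(\bar v_P-\bar v_E)$.

For the upper bound, choose units with $\bar a_P=\bar v_P=1$, so that $w=1/\nu$. For large $R$, Lemma 2 with $\beta=1$ and $\eta=1/R$ reaches $r\le2$ within time
$$\frac{R+3/2}{1-w-1/R}=\frac{R}{1-w}+O(1).$$
The state now lies in a fixed bounded set. By the proof of Theorem 1, capture takes only a bounded additional time. ∎
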